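# On the Growth of Contradiction Graphs: Integer Rates for PAC, Online and Private Learning with Finitely Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary concept class, the clique and fractional clique numbers of the contradiction graph are either polynomially bounded or equal to $2^m$. We show that these dichotomies are the first case of a general law. For every class with a countable domain and finitely many labels, four parameters associated with the weighted contradiction graph have exponential growth rates that are integers. These integers are the smallest list sizes with which the class can be learned in the PAC, online, approximately private and purely private models. In particular, we characterize private list learnability under both kinds of privacy.

We also determine how much information a learner must retain about its sample to reach a given training error. In the worst case over realizable distributions, the amount per example converges to the rate–distortion function of a uniform $k$-ary source, where $k$ is the optimal approximately private list size. Finally, we determine which quadruples of rates occur. None of the results addresses running time.

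## 1 Introduction

Alon, Moran, Schefler and Yehudayoff [AMSY24] organized the realizable datasets of a binary class into a graph, joining two datasets when they label some point differently. Cliques in this graph characterize approximate private learning, and fractional cliques characterize pure private learning. Campbell and Ibaibarriaga [CI] weighted each edge by its number of contradictions, with the aim of describing several notions of learnability through one object.

With two labels, each of these parameters answers a yes-or-no question, and different learning models can give the same answer. We ask what the parameters measure when there are more labels. The answer comes from *list learning*, where a prediction is a set of $k$ labels and is correct if it contains the true one. Write $k_{\rm PAC}$, $k_{\rm on}$, $k_{\rm app}$ and $k_{\rm pure}$ for the least $k$ that permits PAC, online, approximately private and purely private learning.

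**Theorem 1.1.** *Let $\mathcal C$ be a nonempty class with a countable domain and a finite label set. Then the following identities hold.*

| Parameter on datasets of size $m$ | Growth rate |
|---|---|
| Largest clique with all weights at least $\theta m$ | $\lim_{\theta\to0}\limsup_m(\omega_m^{(\theta)})^{1/m}=k_{\rm PAC}$ |
| Clique number | $\lim_m(\omega_m)^{1/m}=k_{\rm on}$ |
| Product fractional clique number | $\lim_m(\omega_m^\otimes)^{1/m}=k_{\rm app}$ |
| Fractional clique number | $\lim_m(\omega_m^*)^{1/m}=k_{\rm pure}$ |

The third parameter is a form of graph entropy in which the random vertex is an i.i.d. sample (Definition 2.4). It uses the product structure of the vertex set as well as the edges.

**Section 2** contains the definitions and the tools shared by the proofs.

**Section 3** treats privacy, passing directly between learners and the graph. **Theorem 3.1** determines the fractional clique number up to a polynomial factor. **Theorem 3.2** gives the asymptotic trade-off between training error and information. At zero training error, it says that the worst-case information needed to interpolate $m$ examples is $m\ln k_{\rm app}+o(m)$.

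**Section 4** treats cliques. **Theorem 4.1** determines the clique number up to a polynomial factor. Thus, if $\omega_m<(k+1)^m$ for a single $m$, then $\omega_m\le k^m\,\mathrm{poly}(m)$ for all $m$. **Theorem 4.2** shows that discarding the light edges changes the rate from $k_{\rm on}$ to $k_{\rm PAC}$. **Theorem 4.3** lists all possible quadruples of rates. For example, the clique rate can be 2 while $k_{\rm app}$ is arbitrarily large.

**Section 5** collects the questions that we leave open.

### 1.1 Previous Work

The closest work is [AMSY24]. Its two dichotomies are the binary cases of Theorems 3.1 and 4.1, and our proof of Theorem 3.1 extends its boosting argument. Edge weights, and the link between heavy cliques and PAC learning, come from [CI]. Campbell, Ibaibarriaga and Reyzin [CIR26] showed that the contradiction graphs of a binary class determine its realizable datasets up to relabeling.

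List learnability was characterized in the PAC model by Charikar and Pabbaraju [CP23], and in the online model by Moran et al. [MSTY23]. Generalized Sauer lemmas [DSS15, HMMS26] already give an integer growth rate for the number of labelings of a *fixed* set of points. The datasets in a clique can use different points, and this is the difficulty addressed in Section 4.

Private and online learnability coincide for binary classes [ALMM19, BLM20], and for single predictions over finitely many labels [JKT20, SBG21]. Hanneke et al. [HMST25] showed that they differ for lists. They gave two necessary conditions for private list learning and left a characterization open. To our knowledge, Theorems 3.1 and 3.2 give the first characterizations through the contradiction graph.

The information that a learner retains was studied in [BMN+18, LM20, PNG22]. For binary classes, Moran, Schefler and Shafer [MSS23] proved that learning with little information is equivalent to approximate private learning. Theorem 3.2 finds the exact leading term for any finite label set and any training error.

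We borrow several techniques:

- boosting weak learners into lists [BDMM23];
- passing between stability and privacy by correlated sampling and histograms [BLM20, BGH+23, KKMV23];
- bounding the likelihood ratios of private algorithms on product distributions [RRST16];
- Hansel's random labeling argument [Han64], and the conversion of certificates into decision trees [BI87].

## 2 Preliminaries

Throughout, $\mathcal X$ is countable, $\mathcal Y=\{1,\dots,L\}$, and $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ is nonempty. Logarithms are natural.

### 2.1 Learning Theory

A *dataset* is a finite sequence of labeled examples. A dataset, or a distribution on $\mathcal X\times\mathcal Y$, is *realizable* if it is supported on the graph of some $c\in\mathcal C$. A *hypothesis* is any $h\in\mathcal Y^{\mathcal X}$. A *$k$-list* $\Lambda$ assigns a $k$-element subset of $\mathcal Y$ to each point. We write
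$$\operatorname{acc}_D(h)=\Pr_{(x,y)\sim D}[h(x)=y],\qquad \operatorname{err}_D(\Lambda)=\Pr_{(x,y)\sim D}[y\notin\Lambda(x)].$$

**Definition 2.1.** An *$(\alpha,\beta)$-learner with $k$-lists* is a randomized algorithm, defined on all datasets of some size $n$, with the following property. For every realizable $D$, on input $S\sim D^n$ it returns a $k$-list of error at most $\alpha$ with probability at least $1-\beta$. The class is *PAC $k$-list learnable* if such learners exist for all $\alpha,\beta\in(0,1)$.

The class is *online $k$-list learnable* if some deterministic algorithm, which names $k$ labels for each point before seeing the true one, makes a bounded number of mistakes on all realizable sequences.

Lists of size $L$ succeed in every model, so all optimal list sizes lie in $\{1,\dots,L\}$.

**Lemma 2.1** ([MSTY23]). *If $\mathcal C$ is not online $k$-list learnable, it shatters complete $(k+1)$-ary trees of every depth. In such a tree each internal node carries a point, its outgoing edges carry distinct labels, and every branch is a realizable dataset.*

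The next lemma is the list version of boosting [BDMM23].

**Lemma 2.2.** *Let $D$ be a distribution, let $h_1,\dots,h_T$ be hypotheses, and let $\gamma>0$. Put $N_t(x,y)=|\{s\le t:h_s(x)=y\}|$, and let $D_t$ be proportional to $D\,e^{-\gamma N_{t-1}}$. Suppose that*
$$\operatorname{acc}_{D_t}(h_t)\ge\frac1{k+1}+\gamma\qquad(1\le t\le T).$$
*If $\Lambda(x)$ consists of the $k$ labels with the most votes, with ties broken by a fixed order, then $\operatorname{err}_D(\Lambda)\le e^{-\gamma^2T/2}$.*

*Proof.* Put $p=1/(k+1)$ and $Z_t=\mathbb E_D\,e^{-\gamma N_t}$. Since $p+\gamma\le1$,
$$\frac{Z_t}{Z_{t-1}}\le1-(1-e^{-\gamma})(p+\gamma)\le e^{-\gamma p-\gamma^2/2}.$$
If $y\notin\Lambda(x)$, then $k$ other labels have at least as many votes, so $N_T(x,y)\le pT$. Hence $\operatorname{err}_D(\Lambda)e^{-\gamma pT}\le Z_T$, and the bound follows. □

To turn a list back into a hypothesis, fix $\alpha\in(0,1)$ and let $\nu_\Lambda$ be the following product measure. Independently at each $x$, choose a uniform label from $\Lambda(x)$ with probability $1-\alpha$, and from $\mathcal Y$ otherwise. Set
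$$k_\alpha=\frac{k}{1-\alpha}\left(\frac L\alpha\right)^\alpha,$$
so that $k_\alpha\to k$ as $\alpha\to0$.

**Lemma 2.3.** *If a $k$-list $\Lambda$ misses at most $\alpha m$ examples of a realizable dataset $S$ of size $m$, then $h\sim\nu_\Lambda$ is consistent with $S$ with probability at least $k_\alpha^{-m}$.*

*Proof.* Each distinct covered example contributes a factor of at least $(1-\alpha)/k$. Each distinct missed example contributes at least $\alpha/L$. □

### 2.2 Differential Privacy

**Definition 2.2.** An algorithm $A$ is *$(\varepsilon,\delta)$-private* [DR14] if
$$\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ differing in one example, realizable or not.

A class is *purely privately $k$-list learnable* if it has an $(\varepsilon,0)$-private $(\alpha,\beta)$-learner with $k$-lists for all $\alpha,\beta,\varepsilon$. It is *approximately privately $k$-list learnable* if, for all $\alpha,\beta,\varepsilon$, it has such learners for all large sample sizes $n$ that are $(\varepsilon,\delta_n)$-private with $\delta_n=o(1/n)$.

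Requiring $\delta_n$ to be negligible gives the same notion, as we note at the end of Section 3.

The exponential mechanism and Hoeffding's inequality give the following standard fact.

**Lemma 2.4** ([MT07]). *There is an $(\varepsilon,0)$-private algorithm that selects one of $M$ given hypotheses using $t$ fresh examples from $D$. For fixed $M,\varepsilon,\gamma$, the selected hypothesis has accuracy within $\gamma$ of the best with probability tending to 1 as $t\to\infty$, uniformly in $D$ and the hypotheses.*

For fixed $k$ and $\gamma>0$, call an algorithm *$\beta$-weak* if, on every realizable distribution, it returns a hypothesis of accuracy at least $1/(k+1)+\gamma$ with probability at least $1-\beta$.

**Lemma 2.5.** *Given $\alpha,\beta,\gamma$, there is $\beta'>0$ such that any $\beta'$-weak algorithm with sample size $n$ yields an $(\alpha,\beta)$-learner with $k$-lists and sample size $O_{\alpha,\beta,\gamma}(n\ln 2n)$. The transformation preserves $(\varepsilon,\delta)$-privacy.*

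*Proof.* Take $T=\lceil2\gamma^{-2}\ln(1/\alpha)\rceil$, $\beta'=\beta/(2T)$ and $r=\lceil e^{\gamma T}\ln(2nT/\beta)\rceil$.

In round $t$, use $n$ fresh groups of $r$ examples. Accept each example independently with probability $e^{-\gamma N_{t-1}(x,y)}$. From each group select the first accepted example, or the last example if none is accepted. Run the weak algorithm on the selected examples to obtain $h_t$.

Except with probability $\beta/2$, every group contains an accepted example. The first accepted examples are independent samples from $D_t$, which is realizable. A union bound and Lemma 2.2 give the required accuracy.

Changing one input example affects one group in one round. Given the earlier hypotheses and the acceptance coins, it changes at most one selected example. That round is therefore private, and the later rounds are post-processing. □

### 2.3 Contradiction Graphs and Clique Numbers

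**Definition 2.3.** The vertices of the *weighted contradiction graph* $G_m$ are the realizable datasets of size $m$. The *weight* of a pair is the number of points that occur in both datasets with different labels. Pairs of positive weight are edges.

We write $\omega_m$ for the clique number. For $\theta\in(0,1)$, we write $\omega_m^{(\theta)}$ for the largest size of a clique with all weights at least $\theta m$. A *fractional clique* is a finitely supported nonnegative function on the vertices whose sum on every independent set is at most 1. The supremum of its total mass is $\omega_m^*$.

A set of vertices is independent exactly when one hypothesis is consistent with all of them. As in [AMSY24], this gives a dual description.

**Lemma 2.6.** *Over probability measures $\mu$ on hypotheses,*
$$\frac1{\omega_m^*}=\max_\mu\ \inf_{S\in V(G_m)}\mu\{h:h\text{ is consistent with }S\}.$$

*Proof.* If $\mu$ has value $q>0$, averaging the constraints of a fractional clique over $h\sim\mu$ bounds its mass by $1/q$. In particular, $\omega_m^*\le L^m$.

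Conversely, for each finite set of vertices, linear programming duality gives a measure of value at least $1/\omega_m^*$ on that set. Exhaust the vertices by finite sets and take a weakly convergent subsequence on the compact space $\mathcal Y^{\mathcal X}$. The consistency events are clopen, so the limit has the required value. □

A randomized interpolating algorithm assigns to each vertex a random independent set containing it. Körner's graph entropy [Kör73] measures such assignments by mutual information. We restrict the input to product distributions.

**Definition 2.4.** For $\tau\in[0,1]$, let
$$I_m(\tau)=\inf_A\ \sup_{D\text{ realizable}}\ I\bigl(S;A(S)\bigr),\qquad S\sim D^m.$$
Here $A$ ranges over randomized maps from vertices to hypotheses whose expected training error on every vertex is at most $\tau$. The *product fractional clique number* is $\omega_m^\otimes=e^{I_m(0)}$.

We will use the following facts about mutual information. If $P_S$ is the law of $A(S)$ and $Q=\mathbb E_SP_S$, then for every probability measure $R$,
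$$I(S;A(S))=\mathbb E_S\,\mathrm{KL}(P_S\|Q)\le\mathbb E_S\,\mathrm{KL}(P_S\|R).\tag{1}$$
Taking $P_S$ to be the measure of Lemma 2.6 conditioned on consistency with $S$ shows that $\omega_m^\otimes\le\omega_m^*$.

## 3 Direct Proofs for Private Learning

Both proofs in this section have the same outline. Any strict saving over the rate $j+1$, at any one order, gives a weak learner. Lemma 2.5 turns it into a learner with $j$-lists, and that learner brings the rate down to $j$.

### 3.1 Pure Privacy and Fractional Cliques

**Theorem 3.1.** *Let $k=k_{\rm pure}$. There is a constant $c$, depending on $\mathcal C$, such that for all $m\ge1$,*
$$k^m\le\omega_m^*\le k^m(2m)^c.$$

*Proof.* We prove two claims for each $1\le j\le L$.

**Claim A.** If $\omega_n^*<(j+1)^n$ for some $n$, then $\mathcal C$ is purely privately $j$-list learnable, and $\omega_m^*\le j^m(2m)^c$ for all $m$.

Put $p=1/(j+1)$, and take $\mu$ from Lemma 2.6 at order $n$. For every realizable $D$,
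$$\mathbb E_{h\sim\mu}\operatorname{acc}_D(h)^n=\Pr_{h\sim\mu,\,S\sim D^n}[h\text{ is consistent with }S]\ge\frac1{\omega_n^*}>p^n.$$
Choose $\gamma>0$ with $(p+2\gamma)^n+\gamma\le1/\omega_n^*$. Then
$$\mu\{h:\operatorname{acc}_D(h)\ge p+2\gamma\}\ge\gamma\qquad\text{for every realizable }D.\tag{2}$$

Draw $\lceil\gamma^{-1}\ln(2/\beta)\rceil$ hypotheses from $\mu$, and select one by Lemma 2.4. This is a purely private $\beta$-weak algorithm. Lemma 2.5 gives the learner.

For the bound on $\omega_m^*$, draw $T=\lceil2\gamma^{-2}\ln(2m)\rceil$ independent hypotheses from $\mu$. Form the $j$-list $\Lambda$ by voting, and choose a uniform label from $\Lambda(x)$ independently at each point.

Fix a vertex $S$, and let $D$ be uniform on its $m$ examples. By (2), with probability at least $\gamma^T$ the assumption of Lemma 2.2 holds in all rounds. The error of $\Lambda$ is then at most $1/(2m)$, so $\Lambda$ covers every example of $S$. The final hypothesis is therefore consistent with $S$ with probability at least $\gamma^Tj^{-m}$. Now apply Lemma 2.6.

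**Claim B.** If $\mathcal C$ is purely privately $j$-list learnable, then $\omega_m^*<(j+1)^m$ for large $m$.

Choose $\alpha$ with $j_\alpha<j+1$, and take a $(1,0)$-private $(\alpha,1/2)$-learner with sample size $n$. Run it on one fixed input to obtain $\Lambda$, and draw $h\sim\nu_\Lambda$.

For any vertex $S$, some input makes the learner cover all but $\alpha m$ examples of $S$ with probability at least $1/2$. Changing its $n$ examples one at a time shows that the fixed input does so with probability at least $e^{-n}/2$. Lemmas 2.3 and 2.6 give $\omega_m^*\le2e^nj_\alpha^m$, proving the claim.

Claims B and A with $j=k$ give the upper bound. If $k\ge2$, Claim A with $j=k-1$ gives the lower bound. For $k=1$ the lower bound is immediate. □

### 3.2 Approximate Privacy and Product Fractional Cliques

Let $\mathrm{kl}(u\|v)$ be the relative entropy between Bernoulli distributions. Define
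$$R_k(\tau)=\begin{cases}\mathrm{kl}(1-\tau\,\|\,1/k),&1-\tau>1/k,\\0,&\text{otherwise.}\end{cases}$$
This is the rate–distortion function of a uniform $k$-ary source under Hamming loss. In particular, $R_k(0)=\ln k$.

**Theorem 3.2.** *Let $k=k_{\rm app}$, and fix $\tau\in[0,1]$. Then*
$$mR_k(\tau)\le I_m(\tau)\le mR_k(\tau)+o(m),$$
*and the lower bound holds for every $m\ge1$. In particular, $k^m\le\omega_m^\otimes\le k^me^{o(m)}$.*

Both bounds use the following lemma, which we prove after the theorem. For an algorithm with output laws $P_S$ and a distribution $D$, write $Q_D=\mathbb E_{S\sim D^n}P_S$ and $f_S=dP_S/dQ_D$.

**Lemma 3.1.** *Let an algorithm have sample size $n$ and a standard Borel output space. Let $B\ge1$ and $\kappa>0$. Suppose that each realizable $D$ has a measurable set $E_D$ of outputs with*
$$\Pr_{S\sim D^n,\ o\sim P_S}[o\in E_D\text{ and }f_S(o)\le B]\ge\kappa.$$
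*Put $\eta=\kappa^2/(4B)$. There is a random function $a$ from inputs to outputs, whose law does not depend on $D$, with the following property. For each realizable $D$, with probability at least $\eta$ over $a$, some $o\in E_D$ satisfies*
$$\Pr_{S\sim D^n}[a(S)=o]\ge\eta.$$

*Proof of Theorem 3.2.*

**Lower bound.** We may assume $1-\tau>1/k$, so $k\ge2$. Suppose that $I_n(\tau)<nR_k(\tau)$ for some $n$. We will construct an approximately private learner with $(k-1)$-lists, contradicting the choice of $k$.

Take an admissible algorithm $A$ whose information is at most $J<nR_k(\tau)$ on every realizable distribution. Extend it by a constant on non-realizable inputs. Choose $\gamma>0$ such that
$$1/k+3\gamma<1-\tau,\qquad n\,\mathrm{kl}(1-\tau\,\|\,1/k+3\gamma)>J.$$

Fix $D$, and write $S=(Z_1,\dots,Z_n)$ and $h=A(S)$. Let $u_i$ be the probability that $h$ is correct on $Z_i$, and let $v=\mathbb E\operatorname{acc}_D(h)$. Independence of the examples, data processing and convexity give
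$$J\ge\sum_{i=1}^nI(Z_i;h)\ge\sum_{i=1}^n\mathrm{kl}(u_i\|v)\ge n\,\mathrm{kl}\Bigl(\frac1n\sum_iu_i\,\Big\|\,v\Bigr).$$
The average of the $u_i$ is at least $1-\tau$, so $v>1/k+3\gamma$. Hence $h$ lies in
$$E_D=\{h:\operatorname{acc}_D(h)\ge1/k+2\gamma\}$$
with probability at least $\gamma$.

Under the joint law of $(S,h)$, we have $\mathbb E\ln f_S(h)\le J$ and $\mathbb E[1/f_S(h)]\le1$. The negative part of $\ln f$ is at most $1/f$, so the positive part has expectation at most $J+1$. By Markov's inequality, Lemma 3.1 applies with $\kappa=\gamma/2$ and $\ln B=2(J+1)/\gamma$. Let $\eta$ be the resulting constant.

**Algorithm 1.** A private weak algorithm with parameters $\beta,\varepsilon,t$.

> **Input:** $t$ groups $S_1,\dots,S_t$ of $n$ examples, and $t$ further examples.
>
> 1. Draw $r=\lceil\eta^{-1}\ln(2/\beta)\rceil$ independent functions $a_1,\dots,a_r$ from Lemma 3.1.
> 2. For each pair $(j,h)$, compute $N(j,h)=|\{i:a_j(S_i)=h\}|$. Add independent Laplace noise of scale $2r/\varepsilon$ to each nonzero count.
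> 3. Keep the pairs whose noisy count exceeds $\eta t/2$.
> 4. Select a kept hypothesis by Lemma 2.4, using the further examples. If none was kept, return a fixed hypothesis.

**Privacy analysis.** Condition on the functions $a_j$, and take two inputs differing in one group. Their count vectors are at $\ell_1$-distance at most $2r$. The Laplace mechanism is therefore $(\varepsilon,0)$-private on the pairs whose count is nonzero for both inputs.

Each input has at most $r$ other pairs with nonzero count, and these counts equal 1. For large $t$, the probability of keeping any of them is at most
$$\delta_0=r\exp\bigl(-\varepsilon(\eta t/2-1)/(2r)\bigr).$$
Thus the kept set is $(\varepsilon,(1+e^\varepsilon)\delta_0)$-private. Step 4 is $(\varepsilon,0)$-private and uses different examples. The algorithm is $(\varepsilon,e^{-\Omega(t)})$-private.

**Accuracy analysis.** With probability at least $1-\beta/2$, some $a_j$ returns some $h\in E_D$ on at least an $\eta$ fraction of samples. The following events then have probability tending to 1 as $t\to\infty$, uniformly in $D$:

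- this pair has count at least $3\eta t/4$;
- all of the at most $rt$ noise variables have absolute value below $\eta t/4$.

On these events the pair is kept, and at most $4r/\eta$ pairs are kept in total. By Lemma 2.4, for large $t$ the output has accuracy at least $1/k+\gamma$ with probability at least $1-\beta$.

Lemma 2.5 now gives a learner with $(k-1)$-lists that uses $O(t\ln t)$ examples and has $\delta=e^{-\Omega(t)}$. This is the desired contradiction.

**Upper bound.** Fix $\alpha\in(0,1)$. Take a $(1,\delta)$-private $(\alpha,1/4)$-learner with $k$-lists, whose sample size $n$ satisfies $n\delta\le1/8$.

We first check the assumption of Lemma 3.1. Fix $D$, and let $Q_i$ be the law of the output given the first $i$ examples. Thus $Q_0=Q_D$ and $Q_n=P_S$. Almost surely $Q_i\ll Q_{i-1}$, and privacy gives $Q_i(E)\le eQ_{i-1}(E)+\delta$ for every event $E$. Taking $E=\{dQ_i/dQ_{i-1}>2e\}$ yields $Q_i(E)\le2\delta$.

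Multiplying the $n$ likelihood ratios shows that $f_S\le(2e)^n$ at the output with probability at least $1-2n\delta\ge3/4$. Lemma 3.1 therefore applies with $\kappa=1/2$, where $E_D$ is the set of lists of error at most $\alpha$. Let $\eta$ be its constant.

Put $r=\lceil\eta^{-1}\ln(2/\alpha)\rceil$. Choose $t$ so that a binomial variable with parameters $(t,\eta)$ is at least 2 with probability at least $1-\alpha/2$. For $m\ge tn$, define an algorithm on $S\in V(G_m)$ as follows.

1. Draw independent functions $a_1,\dots,a_r$ from Lemma 3.1. Split the first $tn$ examples into groups $S_1,\dots,S_t$.
2. Call $(j,\Lambda)$ a *candidate* if $a_j(S_i)=\Lambda$ for at least two values of $i$.
3. Choose a candidate whose list $\Lambda$ misses the fewest examples of $S$. If there is no candidate, use a fixed list $\Lambda_0$.
4. Choose the values of $h$ independently. Outside the points of $S$, follow $\nu_\Lambda$. At a point with label $y\notin\Lambda(x)$, output $y$. At a point with label $y\in\Lambda(x)$, output $y$ with probability $\max(1-\tau,1/k)$, and otherwise output a uniform other element of $\Lambda(x)$.

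The expected training error is at most $\tau$ on every vertex.

Now let $S\sim D^m$, and let $e$ be the number of examples missed by the chosen list. With probability at least $1-\alpha/2$, some $a_j$ has an output in $E_D$ of probability at least $\eta$. This list depends only on $D$ and $a=(a_1,\dots,a_r)$, and it misses at most $\alpha m$ examples in expectation. It is a candidate with probability at least $1-\alpha/2$. Hence $\mathbb E\,e\le2\alpha m$.

Let $P$ be the law of $h$ given $S$ and $a$. Comparing with $\nu_\Lambda$ one point at a time gives
$$\mathrm{KL}(P\|\nu_\Lambda)\le m\Bigl(R_k(\tau)+\ln\frac1{1-\alpha}\Bigr)+e\ln\frac L\alpha.\tag{3}$$

It remains to account for the information in the choice of list. Given $a$, put $p_j(\Lambda)=\Pr_{T\sim D^n}[a_j(T)=\Lambda]$ and define
$$R_a=\frac12\nu_{\Lambda_0}+\frac1{2r}\sum_{j=1}^r\sum_\Lambda p_j(\Lambda)\,\nu_\Lambda.$$
Let $w$ be the coefficient of the chosen term. Then $\mathrm{KL}(P\|R_a)\le\mathrm{KL}(P\|\nu_\Lambda)+\ln(1/w)$.

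A pair $(j,\Lambda)$ is a candidate with probability at most $t^2p_j(\Lambda)^2$. Since $p\ln(1/p)\le1$,
$$\mathbb E\ln\frac1w\le\ln(2r)+t^2\,\mathbb E_a\sum_{j,\Lambda}p_j(\Lambda)^2\ln\frac1{p_j(\Lambda)}\le\ln(2r)+rt^2.\tag{4}$$

The sample is independent of $a$, so $I(S;h)\le I(S;h\mid a)$. Applying (1) conditionally on $a$, followed by (3) and (4), gives
$$I(S;h)\le m\Bigl(R_k(\tau)+\ln\frac1{1-\alpha}+2\alpha\ln\frac L\alpha\Bigr)+\ln(2r)+rt^2.$$
The constants do not depend on $D$ or $m$. Divide by $m$, let $m\to\infty$, and then let $\alpha\to0$. □

*Proof of Lemma 3.1.* We use the standard Poisson coupling [AS19]. There are countably many inputs, so some probability measure $\lambda$ dominates all $P_S$. Take a Poisson process of triples $(o,u,s)$, where $u,s>0$, with intensity $\lambda\times\mathrm{Leb}\times\mathrm{Leb}$. Let $a(S)$ be the first coordinate of the point with least $s$ among those with $u<(dP_S/d\lambda)(o)$.

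For two inputs $S,T$, the union of their two acceptance regions in the $(o,u)$ space has measure at most 2. If the earliest point over the union lies over the intersection, the outputs agree. Therefore, for $S,T$ in the support of $D^n$,
$$\Pr_a[a(S)=a(T)\in E_D]\ge\frac12\int_{E_D}\min(f_S,f_T)\,dQ_D.$$

Put $g_S=f_S\mathbf 1_{\{f_S\le B\}}\mathbf 1_{E_D}$. On $E_D$ we have $\min(f_S,f_T)\ge g_Sg_T/B$. Averaging over independent $S,T\sim D^n$ and applying Cauchy–Schwarz,
$$\Pr_{a,S,T}[a(S)=a(T)\in E_D]\ge\frac1{2B}\int(\mathbb E_Sg_S)^2\,dQ_D\ge\frac{\kappa^2}{2B}=2\eta.$$

For fixed $a$, this collision probability is at most the largest probability of an output in $E_D$. That largest probability lies in $[0,1]$ and has expectation at least $2\eta$. It is therefore at least $\eta$ with probability at least $\eta$. □

The upper bound gives $I_n(0)<n\ln(k+1)$ for large $n$. The construction in the lower bound, run with $k+1$ in place of $k$, then produces learners with $k$-lists, $N$ examples and $\delta=\exp(-\Omega(N/\ln N))$. So requiring negligible $\delta$ does not change $k_{\rm app}$.

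## 4 Cliques in the Weighted Contradiction Graph

Hansel's argument bounds a clique by labeling every point at random: at most one of its datasets is consistent with the result. With $L$ labels this gives $L^m$. To reach $k^m$ we draw labels from a learner's lists. Those lists change as information is revealed, so we label the points adaptively.

Let $K$ be a finite clique in $G_m$. Start with no point labeled, and call a dataset in $K$ *alive* if it contradicts none of the labels assigned so far. While at least two datasets are alive, take the first of them in a fixed order and label all its unlabeled points. We call this a *round*. The rule for choosing the labels is still to be specified.

**Lemma 4.1.** *If all weights in $K$ are at least $w>0$, the process takes at most $m/w$ rounds. For any randomized labeling rule,*
$$\sum_{S\in K}\Pr[S\text{ is alive at the end}]\le1.$$

*Proof.* Two live datasets can contradict each other only at unlabeled points. If the dataset chosen in a round stays alive, it is fully labeled, so all others die and the process ends. Every other dataset alive at the start of the round receives at least $w$ new labels.

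So if round $r$ takes place, each live dataset has at least $(r-1)w$ labeled points and at least $w$ unlabeled points. Thus $rw\le m$. At most one dataset is alive at the end, which gives the inequality. □

Any bound obtained this way for finite cliques also rules out infinite ones.

### 4.1 Online Learnability and Cliques

**Theorem 4.1.** *Let $k=k_{\rm on}$, and let $d$ be the mistake bound of an online $k$-list learner. For all $m\ge1$,*
$$k^m\le\omega_m\le k^m(Lm^2+1)^d.$$

*Proof.* For $k\ge2$, Lemma 2.1 gives a shattered $k$-ary tree of depth $m$. Its $k^m$ branches form a clique. For $k=1$ the lower bound is immediate.

For the upper bound, run the learner conservatively, giving it only the examples on which it errs. Its mistake bound is still $d$. By Lemma 4.1 with $w=1$, the process labels at most $m^2$ points. Within each round we take them in a fixed order.

An *advice string* specifies at most $d$ times in $\{1,\dots,m^2\}$ and a label for each. There are $M\le(Lm^2+1)^d$ such strings. Choose one uniformly, and label the points as follows.

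- At a specified time, assign the specified label and give that example to the learner.
- At any other time, assign a uniform label from the learner's current list, without updating the learner.

If the examples given to the learner become non-realizable, use an arbitrary fixed list from then on.

Fix $S\in K$. We compare this rule with a *guided* rule. At a point of $S$, the guided rule assigns the label from $S$ and updates the learner exactly when that label is outside its list. At other points it assigns a uniform label from the list, without an update.

Under the guided rule, $S$ stays alive. All updates use examples of $S$, so there are at most $d$ of them.

Consider a complete sequence of labels produced by the guided rule, and suppose it includes $j$ points outside $S$. Its probability under the guided rule is $k^{-j}$. Its updates determine an advice string. The original rule chooses that string and then produces the same sequence with probability at least $M^{-1}k^{-j-m}$.

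Summing over the guided sequences shows that $S$ stays alive under the original rule with probability at least $M^{-1}k^{-m}$. Lemma 4.1 gives $|K|\le Mk^m$. □

### 4.2 PAC Learnability and Heavy Cliques

A heavy clique needs only a bounded number of rounds. This allows us to replace the online learner by a PAC learner.

Let $\Pi_m$ be the largest number of labelings that $\mathcal C$ induces on a set of at most $m$ points.

**Theorem 4.2.** *Let $k=k_{\rm PAC}$, and fix $\theta\in(0,1)$. Then $\Pi_m\ge k^m$ for all $m$, and*
$$k^m(eL/\theta)^{-\theta m}\le\omega_m^{(\theta)}\le k^me^{o(m)}.$$

*Proof.*

**Upper bound.** Fix $\alpha$, and take an $(\alpha,1/2)$-learner with $k$-lists and sample size $n$. Suppose that a round must label the set $U$, where $|U|\le m$. Draw $n$ examples uniformly from $U\times\mathcal Y$, run the learner to get $\Lambda$, and label $U$ according to $\nu_\Lambda$.

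Suppose that $S$ is alive and has $t\ge1$ distinct points in $U$. The uniform distribution on these $t$ labeled points is realizable. Hence some input consisting of these examples makes the learner miss at most $\alpha t$ of them with probability at least $1/2$. We draw that input with probability at least $(mL)^{-n}$.

By Lemma 2.3, $S$ survives the round with conditional probability at least $q\,k_\alpha^{-t}$, where $q=\frac12(mL)^{-n}$. This also holds when $t=0$.

There are at most $1/\theta$ rounds, and the values of $t$ sum to at most $m$. Backward induction on the rounds shows that $S$ survives the process with probability at least $q^{1/\theta}k_\alpha^{-m}$. Lemma 4.1 gives
$$\omega_m^{(\theta)}\le\bigl(2(mL)^n\bigr)^{1/\theta}k_\alpha^m.$$
Since $\alpha$ is arbitrary, the upper bound follows.

**Lower bound.** The inequality $\Pi_m\ge k^m$ is the fixed-domain statement mentioned in Section 1.1. We include a short proof.

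Suppose that $\Pi_m<k^m$, and write $\Pi_m^{-1/m}=1/k+3\gamma$ with $\gamma>0$. Given $m$ examples $(x_j,y_j)$, choose $i$ uniformly from $\{1,\dots,m\}$. To predict at $x$, replace $x_i$ by $x$. Choose a uniform labeling of the resulting tuple among those induced by $\mathcal C$ that begin with $y_1,\dots,y_{i-1}$, and return its $i$th entry.

For a realizable sample, let $q_i$ be the probability that this rule predicts $y_i$ at $x_i$. The product $q_1\cdots q_m$ is the reciprocal of the number of labelings of the sample points. By the inequality of arithmetic and geometric means,
$$\frac1m\sum_iq_i\ge\Pi_m^{-1/m}=\frac1k+3\gamma.$$
A fresh test point has the same law as $x_i$, so the expected accuracy is at least $1/k+3\gamma$. The accuracy is therefore at least $1/k+2\gamma$ with probability at least $\gamma$.

Repeating the procedure and validating on fresh examples gives a $\beta$-weak algorithm for every $\beta$. Lemma 2.5 then gives a PAC learner with $(k-1)$-lists, a contradiction.

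Now take at least $k^m$ labelings of a set of at most $m$ points. Repeat points if necessary to obtain datasets of size $m$. Each labeling has at most
$$\sum_{i\le\theta m}\binom miL^i\le(eL/\theta)^{\theta m}$$
labelings within Hamming distance less than $\theta m$, including itself. Greedy selection gives the required clique. □

Since $(eL/\theta)^\theta\to1$ as $\theta\to0$, Theorems 3.1, 3.2, 4.1 and 4.2 prove Theorem 1.1.

### 4.3 Relations Between the Four Rates

We now determine how the rates can differ. We use three known results.

1. Approximately private $k$-list learnability implies online $k$-list learnability [HMST25].
2. For $c\ge2$, the nondecreasing functions $\mathbb N\to\{1,\dots,c\}$ are not approximately privately $(c-1)$-list learnable [ALMM19, HMST25].
3. With finitely many labels, online 1-list learnability implies approximately private 1-list learnability [JKT20, SBG21].

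**Theorem 4.3.** *A quadruple of positive integers $(a,b,c,d)$ equals $(k_{\rm PAC},k_{\rm on},k_{\rm app},k_{\rm pure})$ for some class with a countable domain and finitely many labels if and only if*
$$a\le b\le c\le d,\qquad\text{and}\qquad b=1\implies c=1.$$

*Proof.* Necessity follows from $\omega_m^{(\theta)}\le\omega_m$, results 1 and 3, and the definitions of privacy.

For sufficiency, we use four classes. To each we add one point that all its concepts label 1. A class that takes only $j$ labels has all four rates at most $j$.

**The class $\{1,\dots,a\}^{\mathbb N}$ has rates $(a,a,a,a)$.** Here $\Pi_m=a^m$. The greedy selection above and the upper bound in Theorem 4.2 give $k_{\rm PAC}=a$.

**Branches of the $b$-ary tree have rates $(1,b,b,b)$.** The points are the nodes of the infinite $b$-ary tree. Each infinite branch labels its nodes by the direction it takes, and labels all other nodes 1.

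On $m$ given nodes, a labeling is determined by the deepest one on the branch and its label, if there is such a node. Thus $\Pi_m\le mb+1$, and $k_{\rm PAC}=1$ by Theorem 4.2. Also $\omega_m\ge b^m$, so $k_{\rm on}=b$.

**For $c\ge2$, nondecreasing functions with $c$ labels have rates $(1,2,c,c)$.** We have $\Pi_m\le(m+1)^{c-1}$, so $k_{\rm PAC}=1$.

To learn online, list the largest label seen at or to the left of $x$ and the smallest seen at or to the right. Use 1 and $c$ as the respective defaults. Every mistake reveals a new label, so $k_{\rm on}\le2$. Results 2 and 3 give the remaining values.

**Colored parallel lines have rates $(1,1,1,d)$.** For $d=1$, take a single concept. Otherwise, let the domain be the disjoint union of the planes $\mathbb F_p^2$ over primes $p>d$. A concept chooses one plane and distinct parallel nonvertical lines $\ell_2,\dots,\ell_d$ in it. It labels $\ell_j$ by $j$ and everything else by 1.

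Predict 1 unless the examples seen so far force another label. At most $d-1$ mistakes reveal a first point of some color, and at most one more reveals the slope. Hence $k_{\rm on}=k_{\rm app}=1$.

For the last rate, choose a uniform slope and $d$ independent uniform intercepts in $\mathbb F_p$, giving lines $\ell_1,\dots,\ell_d$. They are distinct with probability $1-o(1)$ as $p\to\infty$. Let $D$ choose a uniform $j$ and a uniform point of $\ell_j$, labeled $j$. When the lines are distinct, $D$ is realizable.

Fix any hypothesis $h$. The points of a random line above different first coordinates are pairwise independent. So the fraction of $\ell_j$ that $h$ labels $j$ has variance at most $1/p$, and its mean is the density of label $j$ in the plane. These densities sum to at most 1.

For fixed $m$, it follows that $\mathbb E\operatorname{acc}_D(h)^m\le d^{-m}+o(1)$, uniformly in $h$. Lemma 2.6 gives $\omega_m^*\ge d^m$, so $k_{\rm pure}=d$.

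**Combining the classes.** Take their product on the disjoint union of the domains, omitting the third class when $b=1$. Each optimal list size of the product is at least that of every factor.

Conversely, run one learner for each factor, replacing examples from other factors by that factor's added point. Errors, failure probabilities, mistake bounds and privacy parameters add. Each optimal list size of the product is therefore the maximum over the factors, which gives $(a,b,c,d)$. □

## 5 Future Work

Theorems 3.1 and 4.1 are tight up to polynomial factors. Theorem 3.2 has a larger error term.

**Question 5.1.** *Is $\omega_m^\otimes\le k_{\rm app}^m\,\mathrm{poly}(m)$ for every class with finitely many labels?*

Our characterization of approximate privacy is an optimization over random colorings. Hanneke et al. [HMST25] ask for a combinatorial dimension, and we have not given one of the shattering type.

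**Question 5.2.** *Is there a shattering condition equivalent to $\omega_m^\otimes\ge k^m$ for all $m$?*

Finiteness of the label set is used throughout. If one point takes infinitely many labels, then $\omega_1$ is already infinite.

**Question 5.3.** *Does a variant of the contradiction graph have integer growth rates for infinite label sets?*

Finally, for binary classes of Littlestone dimension $d$, Theorem 4.1 gives $\omega_m<2^m$ once $m$ exceeds a constant multiple of $d\ln(2d)$. This matches the bound of [AMSY24]. We have not resolved their question of whether a constant multiple of $d$ suffices.

## References

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[AMSY24] N. Alon, S. Moran, H. Schefler, A. Yehudayoff. A unified characterization of private learnability via graph theory. COLT 2024.

[AS19] O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

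[BDMM23] N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS 2023.

[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[BI87] M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS 1987.

[BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.

[BMN+18] R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT 2018.

[CI] J. Campbell, D. Ibaibarriaga. On the contradiction graph of a hypothesis class. Manuscript.

[CIR26] J. Campbell, D. Ibaibarriaga, L. Reyzin. Expressivity of contradiction graphs. arXiv:2605.20434, 2026.

[CP23] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC 2023.

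[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

[DSS15] A. Daniely, M. Schapira, G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. STOC 2015.

[Han64] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* 258, 1964.

[HMMS26] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[HMST25] S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Private list learnability vs. online list learnability. COLT 2025.

[JKT20] Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS 2020.

[KKMV23] A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML 2023.

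[Kör73] J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. *Transactions of the 6th Prague Conference on Information Theory*, 1973.

[LM20] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS 2020.

[MSS23] S. Moran, H. Schefler, J. Shafer. The Bayesian stability zoo. NeurIPS 2023.

[MSTY23] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. COLT 2023.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[PNG22] A. Pradeep, I. Nachum, M. Gastpar. Finite Littlestone dimension implies finite information complexity. ISIT 2022.

[RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[SBG21] S. Sivakumar, M. Bun, M. Gaboardi. Multiclass versus binary differentially private PAC learning. NeurIPS 2021.
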